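# DENOISING SMOOTH GENERATIVE MODELS IN POLYNOMIAL TIME: A STAIRCASE RATE AND A MATCHING LOW-DEGREE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile assignment fits a generator and its latent codes by least squares over permutations. We ask what accuracy any such model allows in polynomial time. We observe $n$ points $X_i=G(Z_i)+\sigma\xi_i$ in $\mathbb R^p$ and estimate the $G(Z_i)$. The latent variables are uniform on $[0,1]^d$, the generator is an arbitrary $\beta$-Hölder map, and the noise is Gaussian with known variance. For every fixed $\beta$ and $d$, and for $p,\sigma,1/\sigma$ at most polynomial in $n$, we attain an explicit rate in polynomial time, up to a factor $n^\varepsilon$. We prove a matching lower bound for sums of functions of $n^c$ observations, a class that contains the low-degree polynomials. The rate is governed by a staircase with one step for each even moment order. For Lipschitz generators with $d=4$ and $\sigma=1$, it reaches $1/p$ only at $n=p^7$, whereas the minimax rate does so at $n=p^3$. Under a bipartite planted clique conjecture, its exponent is optimal among all polynomial-time estimators when $\sigma=1$ and $p=\lfloor n^\tau\rfloor$ with $\tau>1/2$. The same conjecture rules out efficient minimization of the quantile-assignment objective over piecewise-constant generators.

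## 1 INTRODUCTION

Latent-variable generative models describe high-dimensional observations as noisy images of a few latent coordinates. NeuroSQL (Anonymous, 2027) trains such a model without an encoder or a discriminator, by alternating between regression and the assignment of observations to fixed latent quantiles. It extends Statistical Quantile Learning (Bodelet et al., 2026), whose error on additive models decreases as the ambient dimension grows.

The two available guarantees concern different objects. The statistical theory applies to a global minimizer over all permutations, while the optimization theory provides a stationary point. Efficient alternatives do not close this gap. Singular value thresholding (Chatterjee, 2015; Xu, 2018) uses only approximate low rank, and its error bound stops improving once $n>p$. Local principal component analysis (Feng, 2023) needs distant latent points to have distant images, which fails for generators that fold or cross themselves.

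We study the computational problem for the whole Hölder class. The closest precedents concern Gaussian mixtures: the tensor method of Liu & Li (2022) and the low-degree bounds of Carpentier & Verzelen (2026a,b,c). Appendix C discusses them. Our contributions are:

- **A polynomial-time rate at every smoothness.** With known Gaussian noise and polynomially related parameters, we attain the rate (3) up to $n^\varepsilon$, with no injectivity or curvature assumption. The hardest case is when the generator has more local pieces than the data have coordinates. At unit noise this arises for $\beta<d/2$. It includes Lipschitz generators with $d=3$ or $4$, the latent dimensions of the NeuroSQL image experiments.
- **A matching low-degree bound.** No sum of functions of $n^c$ observations improves the exponent, for any $\beta$, $d$ or noise level in this range.
- **A limit on quantile assignment.** At unit noise we derive the first step of the staircase from a planted clique conjecture. It follows that, for Lipschitz data and a piecewise-constant sieve, global minimizers of the training objective are nearly minimax but cannot be computed efficiently.

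## 2 DENOISING A GENERATIVE MODEL

### 2.1 Background

We observe

$$X_i=\theta_i+\sigma\xi_i,\qquad \theta_i=G(Z_i),\qquad i=1,\dots,n,\tag{1}$$

where the $Z_i\sim\mathrm{Unif}[0,1]^d$ and $\xi_i\sim\mathcal N(0,I_p)$ are independent. The class $\mathcal H$ consists of the maps $G$ whose $p$ coordinates have $\beta$-Hölder norm at most one. That is, derivatives up to order $\ell=\lceil\beta\rceil-1$ are bounded by one, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant one. The risk of an estimator is

$$\mathcal R(\hat\theta)=\sup_{G\in\mathcal H}\ \frac1{np}\sum_{i=1}^n\mathbb E\|\hat\theta_i-\theta_i\|^2 .$$

Write $\alpha=2\beta/d$ and $\gamma=2\beta/(2\beta+d)$. Algorithms use real arithmetic, with Gaussian sampling and symmetric eigendecomposition as polynomial-time operations.

### 2.2 The staircase rate

For $K\ge1$, let $N_1=p$ and $N_s=\min\{p^s,K^{s/(s-1)}\}$ for $s\ge2$. Define

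$$\Psi(K)=\sup_{s\in\mathbb N}\,(\vartheta N_s)^{1/(2s)},\qquad \vartheta=\min\{1,K^2/n\},\tag{2}$$

and

$$r_{\rm comp}=\max_{1\le K\le n}\ \min\Big\{K^{-\alpha},\ \sigma^2\Big(\frac Kn+\frac{\Psi(K)}p\Big)\Big\},\tag{3}$$

where $K$ is real. Let $r_{\rm stat}$ be the same expression with $\Psi$ replaced by $1$. Replacing $\Psi(K)$ by $K$ gives the usual bound for singular value thresholding. Directly from (2), $\Psi$ is nondecreasing and

$$1\le\Psi(K)\le\sqrt p,\qquad \Psi(tK)\le t\,\Psi(K)\quad\text{for }t\ge1.\tag{4}$$

Heuristically, $K$ is the number of latent cells to be resolved. A cell whose signal has squared length $\sigma^2\Delta^2$ contributes, in noise units, an eigenvalue $\Delta^{2s}/K$ to the second moment of $\theta^{\otimes s}$. In a search space of dimension $N$, the sampling error is $\sqrt{N/n}$. We will show that dimension about $N_s$ always suffices, so the cell becomes visible when $\Delta^{4s}\gg N_sK^2/n$. When $K^2\ge n$, pairwise distances do as well.

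### 2.3 Denoising algorithm

Gaussian noise lets us split the data into independent *views*. Draw independent standard Gaussian vectors $g_{i1},\dots,g_{iT}$ with mean $\bar g_i$. Given $\theta$, the vectors $X_i+\sigma\sqrt T(g_{it}-\bar g_i)$ are independent with law $\mathcal N(\theta_i,\sigma^2TI_p)$, as their covariances show. We take $T=\lceil\log^3n\rceil$, and each step below uses new views.

**Algorithm 1** Denoising by local tensor refinement

1. Initialize each $\hat\theta_i$ at one view, with a known error bound $R$.
2. For every subspace $V$ spanned by a bounded number of current estimates:
   - Keep the points estimated to be within $4R$ of $V$, and project $V$ out.
   - For $a=1,\dots,s$, learn a small subspace that approximately contains the $a$-th tensor powers of the residuals. Search only among tensors compatible with the subspace found at order $a-1$.
   - Use these subspaces to identify neighbors, and average the neighbors to obtain a candidate for each point.
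3. Replace each $\hat\theta_i$ by its candidate nearest to a new view.
4. Halve $R$, and return to step 2 until the target accuracy is reached.

Appendices B.3 and B.4 specify the steps.

## 3 THEORETICAL ANALYSIS

**Assumption 1 (Polynomial regime).** *The numbers $\beta>0$, $d\ge1$ and $A\ge1$ are fixed, $p\le n^A$, and $n^{-A}\le\sigma\le n^A$. All of them are known.*

This assumption holds throughout. Constants in $\lesssim$, and the meaning of "large $n$", depend only on fixed parameters. *With high probability* means with probability at least $1-n^{-B}$, for any constant $B$ fixed in advance. We first record the statistical benchmark, which follows from standard arguments.

**Proposition 1 (Minimax rate).** $\ r_{\rm stat}\lesssim\inf_{\hat\theta}\mathcal R(\hat\theta)\lesssim r_{\rm stat}\log n$.

### 3.1 The staircase rate is attained in polynomial time

**Theorem 1 (Upper bound).** *For every $\varepsilon>0$ there is an estimator, computable in time $n^{C}$ with $C=C(\beta,d,A,\varepsilon)$, such that $\mathcal R(\hat\theta)\le n^\varepsilon r_{\rm comp}$ for large $n$.*

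The theorem follows from a guarantee for deterministic signals.

**Proposition 2 (Locally low-rank signals).** *Fix an integer $q\ge0$ and $0<\varepsilon\le1/4$. Suppose that for each $i$ there are anchors $j_1,\dots,j_q$, and at least $m\ge1$ indices $j$, such that*

$$\min_{\|c\|_1\le n^{-\varepsilon}}\Big\|\theta_j-\theta_i-\sum_{l=1}^qc_l\theta_{j_l}\Big\|\le\delta .$$

*Given $q,m,\delta$, Algorithm 1 runs in polynomial time, and for large $n$, with high probability,*

$$\max_i\|\hat\theta_i-\theta_i\|^2\le n^{5\varepsilon}\big(\delta^2+\sigma^2p/m+\sigma^2\Psi(n/m)\big).\tag{5}$$

Taking $q=\delta=0$ covers Gaussian mixtures with $K$ equal groups and arbitrary means. If $n\ge pK$, thresholding the distances between the $\hat\theta_i$ recovers the groups exactly at squared separation $n^{6\varepsilon}\sigma^2\Psi(K)$. This holds whether $K$ is smaller or larger than $p$.

The exponent $s/(s-1)$ in (2) comes from the next lemma.

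**Lemma 1 (Growth of compatible tensors).** *Let $a\ge2$ and $N\ge1$, and let $P$ be an orthogonal projector of rank at most $N$ on $(\mathbb R^p)^{\otimes(a-1)}$. Let $H_l$ act on $(\mathbb R^p)^{\otimes a}$ as $I-P$ on the factors other than the $l$-th. Let $W$ be spanned by the eigenvectors of $H=\sum_lH_l$ with eigenvalue at most $\kappa$. Then*

$$\dim W\le\big(2Np^{\kappa(a-1)}\big)^{a/(a-1)}.$$

Compatibility on one set of factors would leave dimension $Np$. Imposing it on all of them, even approximately, leaves about $N^{a/(a-1)}$.

### 3.2 Low-degree estimators cannot improve the exponent

Call a function of the data *of order $D$* if it is a finite sum of terms that each depend on at most $D$ observations. The terms may be arbitrary measurable functions of polynomial growth. Every polynomial of degree $D$ has order $D$. Failure of polynomials of superlogarithmic degree is a standard form of evidence for computational hardness (Schramm & Wein, 2022).

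**Theorem 2 (Lower bound).** *For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, every estimator of order at most $n^c$ satisfies $\mathcal R(\hat\theta)\ge n^{-\varepsilon}r_{\rm comp}$.*

We prove it by placing the following model inside $\mathcal H$.

**Proposition 3 (Random directions).** *Let $X_i=\theta_i+\xi_i\in\mathbb R^k$ with $\theta_i=\sqrt\rho\,t_iu_{c_i}$. Here $u_1,\dots,u_K$ are uniform on $\{\pm1\}^k$ and the $c_i$ are uniform on $[K]$. The $t_i$ are copies of a symmetric variable $t\in[-1,1]$ with $\mathbb P(t=0)\ge1/2$. All these variables are independent. There are absolute constants $c_1,C_1>0$ with the following property. If, for some integers $s,D\ge1$,*

$$(2Dk)^{s-1}\le\frac{c_1K}D,\qquad Dk\rho^2\le c_1,\qquad n(2Dk\rho^2)^s\le\frac{c_1K^2}D,\tag{6}$$

*then every $f$ of order $D$ satisfies $\mathbb E\|f-\theta_1\|^2\ge k\rho\,\mathbb Et^2-C_1$.*

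Moments of order below $2s$ are masked by the other directions, and higher moments are masked by sampling noise.

### 3.3 Hardness from planted clique

The following hypothesis is part of Conjecture 3 of Brennan & Bresler (2020), read in our model of computation.

**Assumption 2 (Partite bipartite planted clique).** *The $n_1$ rows and $n_2$ columns of a binary matrix are split into $k_1$ and $k_2$ known groups of equal size. Under the null, the entries are independent fair bits. Under the alternative, one uniformly random row or column is selected from each group, and the selected submatrix is set to one. If $n_1,n_2$ are polynomially related and $k_i=o(\sqrt{n_i})$, no randomized polynomial-time test has vanishing error.*

**Theorem 3 (All polynomial-time estimators).** *Let $\sigma=1$ and $p=\lfloor n^\tau\rfloor$ with $\tau>0$ fixed. Put $b_n=\min\{p^{-1/2},(np)^{-\gamma/2}\}$. Under Assumption 2, for every $\varepsilon>0$, every polynomial-time estimator has $\mathcal R(\hat\theta)\ge n^{-\varepsilon}b_n$ for infinitely many $n$. If $\tau>1/2$, the same holds with $r_{\rm comp}$ in place of $b_n$.*

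## 4 CONSEQUENCES FOR GENERATIVE MODELING

### 4.1 Global minimizers of the assignment objective

Fix quantiles $Q_1,\dots,Q_n\in[0,1]^d$ and let $w_n=\mathbb E\min_\pi n^{-1}\sum_i\|Z_i-Q_{\pi(i)}\|^2$. Let $\mathcal F_K$ consist of the maps that are polynomials of degree at most $\ell$ on each of $K$ equal subcubes. Quantile assignment over this sieve minimizes

$$\mathcal L(F,\pi)=\frac1{np}\sum_i\|X_i-F(Q_{\pi(i)})\|^2 .$$

For a training procedure with output $(\hat F,\hat\pi)$, define $\mathrm{gap}=\sup_{G\in\mathcal H}\mathbb E[\mathcal L(\hat F,\hat\pi)-\min\mathcal L]$.

**Proposition 4 (Optimization gap).** *For $\beta\ge1$, the fitted values $\hat\theta_i=\hat F(Q_{\hat\pi(i)})$ satisfy*

$$\mathcal R(\hat\theta)\lesssim K^{-\alpha}+\sigma^2\Big(\frac Kn+\frac{\log n}p\Big)+w_n+\mathrm{gap}.\tag{7}$$

*In particular, let $\beta=\sigma=1$, $K\asymp n^{d/(d+2)}$ and $w_n\lesssim n^{-2/(d+2)}$. Then global minimizers are minimax up to $\log n$. Suppose also that Assumption 2 holds and $p=\lfloor n^\tau\rfloor$ with $\frac1{d+1}<\tau<\min\{1,\frac4{d+2}\}$. Then, for every $\varepsilon>0$, every polynomial-time procedure has $\mathrm{gap}\ge n^{-\varepsilon}b_n$ for infinitely many $n$.*

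In this range the unavoidable optimization error is polynomially larger than the statistical error. Regular grids meet the condition on $w_n$, because the empirical measure of the $Z_i$ has expected squared $W_2$ error $O(n^{-2/d}+n^{-1}\log n)$ (Ajtai et al., 1984; Ledoux, 2017).

### 4.2 The sample size needed for error $1/p$

**Corollary 1.** *Let $\sigma=1$ and $n=\lceil p^\nu\rceil$. Put $\kappa=d/(2\beta)$ and $j=\lfloor\kappa\rfloor+1$. As $p\to\infty$, $r_{\rm stat}\asymp1/p$ if and only if $\nu\ge1+\kappa$, whereas $r_{\rm comp}\asymp1/p$ if and only if*

$$\nu\ge2\kappa+\max\{j,\ \kappa(j+1)/j\}.$$

For large $d/\beta$, the exponent nearly triples. Table 1 evaluates (3) in one case.

Table 1: The rate for $\beta=1$, $d=4$, $\sigma=1$. The minimax rate is $n^{-1/3}+p^{-1}$, up to a logarithm.

| Sample size | $r_{\rm comp}$ | Limiting term |
|---|---|---|
| $n\le p^{3/2}$ | $n^{-1/3}$ | regression |
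| $p^{3/2}\le n\le p^2$ | $p^{-1/2}$ | pairwise distances |
| $p^2\le n\le p^{22/5}$ | $(p^2n)^{-1/8}$ | fourth moments |
| $p^{22/5}\le n\le p^7$ | $(p^6n)^{-1/13}$ | sixth moments |
| $n\ge p^7$ | $p^{-1}$ | unknown latent position |

### 4.3 Sampling

**Corollary 2.** *Let $\beta=\sigma=1$, and let $\mu$ be the law of $G(Z)$. For every $\varepsilon>0$, one can compute in polynomial time a piecewise-constant generator whose law $\hat\mu$ satisfies $p^{-1}\mathbb EW_2^2(\hat\mu,\mu)\lesssim n^\varepsilon r_{\rm comp}$, uniformly over $\mathcal H$.*

*Conversely, suppose a polynomial-time procedure lists the atoms of a law $\hat\mu$ with $p^{-1}\mathbb EW_2^2(\hat\mu,\mu)\le e_n$, uniformly over $\mathcal H$. Then $2n$ observations can be denoised in polynomial time with risk $O(e_n+p^{-1}\log n)$.*

Above the level $p^{-1}\log n$, an efficient generator with a better Wasserstein error would therefore give a better efficient denoiser.

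## 5 CONCLUSION AND LIMITATIONS

We obtained a polynomial-time rate for denoising arbitrary Hölder generators, together with a matching low-degree bound at every smoothness and latent dimension. Removing the encoder leaves a computational cost of the ambient dimension, which $\Psi$ quantifies.

The bounds match only up to $n^\varepsilon$, and the running-time exponent grows as $\varepsilon$ decreases. The algorithm relies on known isotropic Gaussian noise and does not return a neural generator. Theorem 2 is unconditional, but it concerns a restricted class, to which we do not claim that Algorithm 1 belongs. Beyond the range of Theorem 3, it is evidence of polynomial-time optimality and not a proof of it.

## A SUBSPACE ESTIMATION UNDER UNEVEN NOISE

Write $x\lessapprox y$ if $x\le y\log^Cn$ for a constant $C$ and large $n$. A *polynomial vector* has dimension $n^{O(1)}$, and its coordinates are polynomials of bounded degree in Gaussian variables. By Gaussian hypercontractivity (O'Donnell, 2014), such a vector satisfies $(\mathbb E\|U\|^h)^{1/h}\le h^C(\mathbb E\|U\|^2)^{1/2}$ for $h\ge2$. In particular, $\|U\|^2\lessapprox\mathbb E\|U\|^2$ with high probability.

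**Lemma 2 (Concentration).** *Let $(U_j,U_j')$ be at most $n$ independent pairs of polynomial vectors, with $U_j$ and $U'_j$ equal in law. If $\mathbb E\|U_j\|^2\le\nu$ and $\|\sum_j\mathbb EU_jU_j^\top\|\le\tau$, then with high probability*

$$\Big\|\sum_j\big(U_jU_j'^\top-\mathbb EU_jU_j'^\top\big)\Big\|\lessapprox\sqrt{\nu\tau}+\nu .$$

*Proof.* We use the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1, after symmetrization). For independent centered symmetric $N\times N$ matrices $S_j$ and $h\ge\max\{2,\log N\}$, it states that

$$\Big(\mathbb E\big\|\textstyle\sum_jS_j\big\|^h\Big)^{1/h}\lesssim\sqrt h\,\big\|\sum_j\mathbb ES_j^2\big\|^{1/2}+h\big(\mathbb E\max_j\|S_j\|^h\big)^{1/h}.$$

Apply it to the symmetric dilations of the summands, with $h\asymp\log n$. Cauchy–Schwarz and hypercontractivity give $\mathbb E\|U_j'\|^2\langle U_j,g\rangle^2\lesssim\nu\,\mathbb E\langle U_j,g\rangle^2$, and the same with $U_j,U_j'$ exchanged. So the first term is $\lessapprox\sqrt{\nu\tau}$. The second is $\lessapprox\nu$ by hypercontractivity. Markov's inequality concludes. □

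Tensor powers of noisy data have noise that depends on the signal and is far from isotropic. The next lemma needs only bounds on the trace and Frobenius norm of its covariance.

**Lemma 3 (Principal components by bands).** *Let $F_j$ be at most $n$ independent polynomial vectors with means $\phi_j$, where $\|\phi_j\|\le1$. Let $\lambda\ge1$, and suppose that*

$$\omega:=\max_j\max\big\{\mathbb E\|F_j\|^2,\ \sqrt n\,\|\mathrm{Cov}\,F_j\|_F\big\}\lessapprox n^{-\varepsilon}\lambda .$$

*From three independent copies $F_j,F_j',F_j''$, one can compute a projector $P$ such that, with high probability,*

$$\operatorname{rank}P\lessapprox n/\lambda,\qquad \sum_j\langle\phi_j,g\rangle^2\lessapprox\lambda\|g\|^2\quad\text{for all }g\in\ker P.$$

*Proof.* Put $\Sigma=\sum_j\phi_j\phi_j^\top$, $B=\sum_j\mathbb EF_jF_j^\top$ and $\hat B=\sum_jF_jF_j^\top$. Lemma 2 with $U_j=U_j'=(B+\lambda I)^{-1/2}F_j$ gives

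$$\tfrac12(B+\lambda I)\preceq\hat B+\lambda I\preceq2(B+\lambda I).$$

Condition on the first copy, on this event. The spectrum of $\hat B+\lambda I$ lies in $[\lambda,4n\lambda]$. Split it into $O(\log n)$ bands $[\tau,2\tau)$, where $\tau=\lambda,2\lambda,4\lambda,\dots$. The spectral projector $E$ of a band, of rank $N$, satisfies

$$(\tau/2-\lambda)E\preceq EBE\preceq4\tau E.$$

If $N\le n/\lambda$, retain the whole band. Otherwise put $\nu=\max_j\mathbb E\|EF_j\|^2$. Since $\operatorname{tr}(E\,\mathrm{Cov}F_j)\le\omega\sqrt{N/n}$, we have $\nu\le\min\{\omega,1+\omega\sqrt{N/n}\}$.

If $\tau\le8\lambda$, then $\tau\nu\le8\lambda\omega$. If $\tau>8\lambda$, then $n<\lambda N<\tau N/8$, and

$$\tfrac38\tau N\le\operatorname{tr}(EB)\le n+\omega\sqrt{nN}\le\tfrac18\tau N+\omega\sqrt{nN}.$$

Thus $\tau\le4\omega\sqrt{n/N}$, which gives $\tau\nu\le4\omega\sqrt\lambda+4\omega^2$.

In both cases $\tau\nu\lessapprox n^{-\varepsilon}\lambda^2$. By Lemma 2, the symmetric part of $\sum_jEF_j'F_j''^\top E$ is within $\lambda$ of $E\Sigma E$ in operator norm. Retain its eigenvectors with eigenvalue above $2\lambda$. There are at most $n/\lambda$ of them, because $\operatorname{tr}\Sigma\le n$. On the rest of the band, $g^\top\Sigma g\le3\lambda\|g\|^2$.

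Let $P$ project onto everything retained. A vector $g\in\ker P$ is a sum of $O(\log n)$ orthogonal pieces, each obeying the last bound. The triangle inequality for $\|\Sigma^{1/2}g\|$ finishes the proof. □

## B PROOFS

### B.1 Proof of Proposition 1

*Least squares.* Write $\Theta$ for the matrix with rows $\theta_i$. Consider a union of $N$ linear spaces of matrices, each of dimension at most $h$. Let $\Theta^\circ$ be a member that is independent of the noise, and let $\hat\Theta$ be a member with $\|X-\hat\Theta\|_F^2\le\|X-\Theta^\circ\|_F^2+\Delta$. Expanding the squares gives

$$\|\hat\Theta-\Theta\|_F^2\le\|\Theta^\circ-\Theta\|_F^2+2\sigma\langle\xi,\hat\Theta-\Theta^\circ\rangle+\Delta .$$

The difference $\hat\Theta-\Theta^\circ$ lies in one of $N$ spaces of dimension at most $h+1$. The largest squared projection of $\xi$ onto these spaces has expectation $O(h+1+\log N)$. Hence

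$$\mathbb E\|\hat\Theta-\Theta\|_F^2\lesssim\mathbb E\|\Theta^\circ-\Theta\|_F^2+\sigma^2(h+1+\log N)+\mathbb E\Delta .\tag{8}$$

*Upper bound.* Minimize the squared error over $F\in\mathcal F_K$ and over codes in a fine grid of polynomial size. For fixed codes, the fitted matrices form a space of dimension $O(Kp)$, and $\log N\lesssim n\log n$. Taylor approximation and (8) give risk $O(K^{-\alpha}+\sigma^2K/n+\sigma^2p^{-1}\log n)$. Take a $d$-th power $K$ comparable to the point where the two terms defining $r_{\rm stat}$ cross. If they do not cross in $[1,n]$, use the estimator $0$ or $X$.

*Bump generators.* Fix a nonzero smooth function $\psi$ supported in $(0,1)^d$, with $|\psi|\le1$. Choose it odd under $z_1\mapsto1-z_1$ and zero on at least half of the cube. Divide the cube into $K=M^d$ cells, and let $\psi_c$ be the copy of $\psi$ whose domain is rescaled to cell $c$. There is a constant $c_0\in(0,1]$ such that

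$$G=\sum_{c=1}^K\psi_cv_c\ \in\mathcal H\qquad\text{whenever}\quad\max_c\|v_c\|_\infty^2\le c_0K^{-\alpha}.\tag{9}$$

For this generator $\theta_i=t_iv_{c_i}$, with $t_i$ and $c_i$ distributed as in Proposition 3.

*Lower bound.* For $K\le n$, give the $v_c$ independent entries $\pm b$, where $b^2=c_0\min\{K^{-\alpha},\sigma^2K/n\}$, and reveal the $Z_i$. Given $Z_1$, its cell contains at most $4n/K$ observations with probability at least $1/2$. Each sign in that cell is then observed with signal-to-noise ratio at most $4$. So the Bayes risk is $\gtrsim b^2$.

Next take the known generator $b\psi\cdot(1,\dots,1)$, where $b^2=c_0\min\{1,\sigma^2/p\}$. Each $t_i$ is observed with signal-to-noise ratio at most one, so the risk is again $\gtrsim b^2$. The two bounds together give $r_{\rm stat}$. □

### B.2 Proof of Lemma 1

Assume $W\ne\{0\}$, and let $\varrho$ be its projector divided by $\dim W$. Let $S$ denote von Neumann entropy, and let $\varrho_J$ be the marginal of $\varrho$ on the factors in $J$. Then $S(\varrho)=\log\dim W$.

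Strong subadditivity (Lieb & Ruskai, 1973) says that $J\mapsto S(\varrho_J)$ is submodular. Therefore

$$S(\varrho)-S(\varrho_{[a]\setminus l})\le S(\varrho_{[l]})-S(\varrho_{[l-1]}).$$

Summing over $l$ gives $(a-1)S(\varrho)\le\sum_lS(\varrho_{[a]\setminus l})$.

Each of these marginals gives mass $\operatorname{tr}(\varrho H_l)\le\kappa$ to $I-P$. Deleting its off-diagonal blocks with respect to $P$ cannot decrease its entropy. Hence

$$S(\varrho_{[a]\setminus l})\le\log2+\log N+\kappa(a-1)\log p.$$

Substituting this bound proves the lemma. □

### B.3 One refinement step

**Lemma 4.** *Let $y_j\in\mathbb R^p$ be at most $n$ points of the unit ball, with independent views $Y_j\sim\mathcal N(y_j,\varsigma^2I)$. Let $1\le m\le n$, $K=n/m$ and $0<\varepsilon\le1/4$, and suppose that*

$$\varsigma^2\big(p/m+\Psi(K)\big)\le n^{-4\varepsilon}.\tag{10}$$

*Call $i$ heavy if at least $m$ points lie within $n^{-\varepsilon}$ of $y_i$, and call these points its neighbors. From $O(\log n)$ views one can compute, in polynomial time, estimates such that $\max_{i\ \mathrm{heavy}}\|\hat y_i-y_i\|\le1/20$ with high probability.*

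*Proof.* We construct sets $J_i\ni i$. For heavy $i$, the set $J_i$ will contain all neighbors of $i$, and the mean $\bar y_i$ of its points will be $o(1)$-close to $y_i$. We output the mean of a new view over $J_i$. Its squared distance to $\bar y_i$ is $\lessapprox\varsigma^2p/m\le n^{-4\varepsilon}$.

*The case $K^2\ge n$.* Here $\Psi(K)=\sqrt p$. With two views, $\langle Y_j-Y_i,Y_j'-Y_i'\rangle$ has mean $\|y_j-y_i\|^2$ and variance $O(\varsigma^2+\varsigma^4p)=O(n^{-4\varepsilon})$. With high probability, all these statistics are within $n^{-\varepsilon}$ of their means. Put $j$ in $J_i$ when the statistic is at most $2n^{-\varepsilon}$. Every neighbor is accepted, and every accepted point has $\|y_j-y_i\|^2\le3n^{-\varepsilon}$.

From now on $K^2<n$, so $m>\sqrt n$ and $\vartheta=n/m^2$. Put $\lambda=n^{-\varepsilon}m$, and fix an even integer $s\ge2/\varepsilon$.

*Step 1: tensor subspaces.* For $a=1,\dots,s$ we construct a projector $P_a$ on $(\mathbb R^p)^{\otimes a}$ such that

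$$\operatorname{rank}P_a\lessapprox n^\varepsilon K,\qquad\sum_j\langle y_j^{\otimes a},g\rangle^2\lessapprox\lambda\|g\|^2\quad\text{for }g\in\ker P_a.\tag{11}$$

Set $W_1=\mathbb R^p$. For $a\ge2$, let $W_a$ be the space of Lemma 1 with $P=P_{a-1}$ and $\kappa=1/\log n$. Since $p^\kappa\le e^A$,

$$\dim W_a\lessapprox n^{2\varepsilon}K^{a/(a-1)}.$$

We first check that little signal lies outside $W_a$. Slice a tensor $h$ along its $l$-th factor into $h_1,\dots,h_p$. By Cauchy–Schwarz, $\|y_j\|\le1$, and (11) at order $a-1$,

$$\sum_j\langle y_j^{\otimes a},H_lh\rangle^2\le\sum_{x=1}^p\sum_j\big\langle y_j^{\otimes(a-1)},(I-P_{a-1})h_x\big\rangle^2\lessapprox\lambda\|h\|^2 .$$

Every $g\perp W_a$ equals $\sum_lH_lh$ for some $h$ with $\|h\|\le\|g\|\log n$. So the second bound in (11) holds on $W_a^\perp$.

Inside $W_a$ we apply Lemma 3 to $F_j=\Pi(Y_j^1\otimes\dots\otimes Y_j^a)$, where $\Pi$ projects onto $W_a$ and the views are new. The mean of $F_j$ is $\Pi y_j^{\otimes a}$, and

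$$\mathrm{Cov}\,F_j=\sum_{\emptyset\ne S\subseteq[a]}\varsigma^{2|S|}\,\Pi\big(I^{\otimes S}\otimes(y_jy_j^\top)^{\otimes S^c}\big)\Pi .$$

A term with $|S|=b$ has operator norm at most $\varsigma^{2b}$. Its rank is at most $\min\{p^b,\dim W_a\}\lessapprox n^{2\varepsilon}N_b$, because $a/(a-1)\le b/(b-1)$ for $2\le b\le a$. By (2), $\sqrt{nN_b}\le m\Psi(K)^b$. Hence (10) gives

$$\sqrt n\,\|\mathrm{Cov}F_j\|_F\lessapprox n^\varepsilon m\sum_{b=1}^a\big(\varsigma^2\Psi(K)\big)^b\lesssim n^{-3\varepsilon}m .$$

For the trace, (10) gives $\varsigma^2N_1\le n^{-4\varepsilon}m$. For $b\ge2$ we have $N_b\le K^2<n$, so $\varsigma^{2b}N_b\le\varsigma^{2b}\sqrt{nN_b}\le n^{-4\varepsilon}m$. Thus

$$\mathbb E\|F_j\|^2\lessapprox1+n^{-2\varepsilon}m\le2n^{-\varepsilon}\lambda .$$

Lemma 3 now provides $P_a$, with range in $W_a$. Splitting $g\in\ker P_a$ along $W_a$ and $W_a^\perp$ proves (11).

*Step 2: the neighbor test.* Let $P_0$ be the identity on $\mathbb R$. For $S\subseteq[s]$, place the range of $P_{|S|}$ on the factors in $S$ and the range of $P_{s-|S|}$ on the other factors. Let $\Pi_U$ project onto the sum $U$ of these $2^s$ tensor products. Then $\dim U\lessapprox n^2$.

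With new views, compute

$$\Big\|\Pi_U\bigotimes_{t=1}^s(Y_j^t-Y_i^t)\Big\|$$

in $\lceil C\log n\rceil$ independent repetitions. Put $j$ in $J_i$ if every value is at most $n^{-1/2}$.

Write $v=y_j-y_i$. The second moment of the statistic is at most $\dim U\,(\|v\|^2+2\varsigma^2)^s$. For neighbors this is $\lessapprox n^{2-2\varepsilon s}\le n^{-2}$. So all neighbors are accepted with high probability.

In the other direction, suppose $\Pi_Uv^{\otimes s}\neq0$ and let $g$ be the unit vector along it. In $\langle g,v^{\otimes s}\rangle$, replace the factors by their noisy versions one at a time. Each increment is conditionally symmetric. So with probability at least $2^{-s}$, the statistic is at least $\|\Pi_Uv^{\otimes s}\|$. For large $C$, it follows that with high probability

$$\|\Pi_U(y_j-y_i)^{\otimes s}\|\le n^{-1/2}\qquad\text{for all }i\text{ and }j\in J_i.\tag{12}$$

*Step 3: false neighbors average out.* For any set $J$ with $|J|\ge m$, (11) and Cauchy–Schwarz give

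$$\Big\|(I-P_a)\frac1{|J|}\sum_{j\in J}y_j^{\otimes a}\Big\|\lessapprox\sqrt{\lambda/m}=n^{-\varepsilon/2}.\tag{13}$$

Let $i$ be heavy. Applying (13) to its neighbors shows that $\|(I-P_a)y_i^{\otimes a}\|\lessapprox n^{-\varepsilon/2}$.

Now expand $M_i=|J_i|^{-1}\sum_{j\in J_i}(y_j-y_i)^{\otimes s}$. Each of its $2^s$ terms is, up to sign and the order of the factors, an average of the form in (13) tensored with a power of $y_i$. Therefore $\|(I-\Pi_U)M_i\|\lessapprox n^{-\varepsilon/2}$. Together with (12), this gives $\|M_i\|\lessapprox n^{-\varepsilon/2}$. Since $s$ is even, Jensen's inequality yields

$$\|\bar y_i-y_i\|^s\le\sup_{\|w\|=1}\langle M_i,w^{\otimes s}\rangle\le\|M_i\|=o(1).$$

All matrices used have size at most $p^s$, so the running time is polynomial. □

### B.4 Proof of Proposition 2

Let $R_*^2$ be the right side of (5). With high probability, one view has maximal error at most $\sigma\sqrt T(\sqrt p+\log n)\le n^{O(1)}R_*$. We show that a valid error bound $R>R_*$ can be halved using $O(\log n)$ new views. Then $O(\log n)$ rounds suffice, and they use fewer than $T$ views.

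For every $(q+1)$-tuple of indices, let $V$ be the span of the corresponding estimates. Keep the indices $j$ with $\operatorname{dist}(\hat\theta_j,V)\le4R$, and set $y_j=P_{V^\perp}\theta_j/(5R)$. These points lie in the unit ball.

Project and rescale the views in the same way, and add independent noise along $V$ to restore isotropy. This gives views of $y_j$ with $\varsigma^2=\sigma^2T/(25R^2)$. Condition (10) holds because $R>R_*$ and $T\le n^\varepsilon$. Run Lemma 4, and form the candidates $5R\hat y_i+P_VX_i'$, where $X'$ is a new view.

Fix $i$, and consider the tuple consisting of $i$ and its anchors. The true signals at these indices are all within $R$ of $V$. Since $\delta\le n^{-\varepsilon}R$, each of the $m$ indices $j$ in the hypothesis satisfies

$$\|P_{V^\perp}(\theta_j-\theta_i)\|\le n^{-\varepsilon}R+\delta\le2n^{-\varepsilon}R .$$

Hence these indices are kept, and $i$ is heavy. The corresponding candidate has error at most $R/4+O(\sigma\sqrt{T\log n})=R/4+o(R)$.

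It remains to select among the at most $n^{q+1}$ candidates for $i$. With high probability, the noise $e$ of a new view satisfies $|\langle e,c-\theta_i\rangle|\le\omega\|c-\theta_i\|$ for all candidates $c$, where $\omega=O(\sigma\sqrt{T\log n})=o(R)$. The candidate $\hat c$ nearest to this view then satisfies, for every candidate $c$,

$$(\|\hat c-\theta_i\|-\omega)^2\le(\|c-\theta_i\|+\omega)^2 .$$

Its error is therefore at most $R/2$. A union bound over points and rounds completes the proof. □

### B.5 Proof of Theorem 1

We prove $\mathcal R\lesssim n^{(d+5)\varepsilon}r_{\rm comp}$ for small $\varepsilon$, which suffices. Let $K$ attain the maximum in (3). If $r_{\rm comp}=1$, use the estimator $0$. Otherwise, if $K\ge n^{1-(d+2)\varepsilon}$, then $r_{\rm comp}\ge\sigma^2n^{-(d+2)\varepsilon}$, and we use $X$. In the remaining case both terms in (3) equal $r_{\rm comp}$.

Divide the cube into cells of side $1/M$, where $M=\lceil K^{1/d}\rceil$. Divide each cell into $\lceil Cn^\varepsilon\rceil^d$ subcells. By Chernoff's bound, with high probability every subcell contains at least $m\asymp n^{1-d\varepsilon}/K$ latent points.

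Let $q=\binom{d+\ell}{d}$, and fix $q$ nodes in the unit cube at which interpolation by polynomials of degree at most $\ell$ is unique. Rescale them to each cell, and choose as anchors one latent point in the subcell of each node. For large $n$, interpolation at the anchors is still unique. In the coordinates of the cell, its Lagrange polynomials $L_l$ and their gradients are uniformly bounded.

Interpolation reproduces Taylor polynomials. So, on the cell,

$$\Big\|G(z)-\sum_lL_l(z)\theta_{j_l}\Big\|\lesssim\sqrt p\,M^{-\beta}.$$

If $Z_i$ and $Z_j$ share a subcell, then $\sum_l|L_l(Z_j)-L_l(Z_i)|\le n^{-\varepsilon}$, provided $C$ is large. Proposition 2 therefore applies with $\delta^2\asymp pK^{-\alpha}$.

By (4) and (5), the error per entry is $O(n^{(d+5)\varepsilon}r_{\rm comp})$ with high probability. Clip the estimates to $[-1,1]$. The failure event is then negligible, since $r_{\rm comp}\ge n^{-2A-1}$. □

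### B.6 Proof of Proposition 3

For $I\subseteq[k]$, write $\chi_I(u)=\prod_{l\in I}u(l)$ and $T_I=\sum_c\chi_I(u_c)$. Let $\mathcal E$ be the family of nonempty sets of even size, and let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^k$.

*Step 1: the law of one observation.* Define

$$e_I(x,t)=e^{-k\rho t^2/2}\prod_{l\in I}\sinh(\sqrt\rho\,tx_l)\prod_{l\notin I}\cosh(\sqrt\rho\,tx_l),$$

and put $\ell_I=\mathbb E_te_I$ and $\tilde\ell_I=\mathbb E_t[te_I]$. By symmetry of $t$, $\ell_I$ vanishes for odd $|I|$ and $\tilde\ell_I$ vanishes for even $|I|$. By parity in $x$, each of the two families is orthogonal in $L^2(\mathcal N)$. Their squared norms are at most

$$\sup_{|t|\le1}\ \sinh(\rho t^2)^{|I|}\cosh(\rho t^2)^{k-|I|}\le\rho^{|I|}e^{k\rho^2/2}\le2\rho^{|I|}.$$

Given $u_1,\dots,u_K$, the observations are independent, with density

$$q_T=\ell_\emptyset+K^{-1}\sum_{I\in\mathcal E}T_I\ell_I$$

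relative to $\mathcal N$. This density is at least $1/2$, because $\mathbb P(t=0)\ge1/2$. Under it, the vector $(\ell_I/q_T)_{I\in\mathcal E}$ is therefore centered, with covariance at most $\operatorname{diag}(4\rho^{|I|})$.

For even $|J|$, let $\Gamma_J$ be the supremum of $|\mathbb E[\chi_J(u_1)g]|$ over functions $g(X_2,\dots,X_n)$ of order $D$ with $\mathbb Eg^2\le1$. Clearly $\Gamma_\emptyset=1$. Steps 2 and 3 show that, for an absolute constant $C$,

$$\sum_{|J|\text{ even}}(2\rho)^{|J|}\Gamma_J^2\le C.\tag{14}$$

*Step 2: two sources of randomness.* Fix such a $g$, and let $\Phi(T)=\int g\prod_{i\ge2}q_T(x_i)\,d\mathcal N(x_i)$. For every $T\in\mathbb R^{\mathcal E}$ we have $\int q_T\,d\mathcal N=1$. So $\Phi$ is a polynomial of degree at most $D$. At the realized value of $T$,

$$\partial_{I_1}\cdots\partial_{I_j}\Phi(T)=K^{-j}\sum_{i_1,\dots,i_j\ge2\text{ distinct}}\mathbb E\Big[g\prod_{l=1}^j\frac{\ell_{I_l}}{q_T}(X_{i_l})\ \Big|\ u_1,\dots,u_K\Big].\tag{15}$$

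For a formal power series $F$ in variables $(\zeta_I)_{I\in\mathcal E}$, put $\langle F\rangle=\mathbb E[(F(\partial)\Phi)(T)]$. This functional vanishes on terms of degree above $D$. With $u$ uniform on $\{\pm1\}^k$, define

$$\mathcal Z=\mathbb E\,e^{\sum_I\zeta_I\chi_I(u)},\qquad m_J=\mathcal Z^{-1}\,\mathbb E\big[\chi_J(u)e^{\sum_I\zeta_I\chi_I(u)}\big].$$

Taylor's formula and independence of the $u_c$ give $\langle F\rangle=((F\mathcal Z^K)(\partial)\Phi)(0)$. Consequently, for $j\le K$,

$$\langle m_{I_1}\cdots m_{I_j}F\rangle=\mathbb E\big[\chi_{I_1}(u_1)\cdots\chi_{I_j}(u_j)\,(F(\partial)\Phi)(T)\big].\tag{16}$$

In particular, $\mathbb E[\chi_J(u_1)g]=\langle m_J\rangle$.

Call $I\in\mathcal E$ *low* if $|I|<2s$, and *high* otherwise. Set

$$(\eta_I,w_I)=\begin{cases}(m_I,\ 2/K)&I\text{ low},\\ (\zeta_I,\ 4n\rho^{|I|}/K^2)&I\text{ high}.\end{cases}$$

We claim that, for $j\le D$ and every array $b$ on $\mathcal E^j$,

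$$\Big\langle\sum_{\mathbf I}b(\mathbf I)\,\eta_{I_1}\cdots\eta_{I_j}\Big\rangle^2\le(2D)^j\sum_{\mathbf I}b(\mathbf I)^2\prod_lw_{I_l}.\tag{17}$$

We use an elementary fact. Let $V_1,\dots,V_N$ be independent centered vectors with covariance at most $\operatorname{diag}(\lambda_I)$, and let $(N)_j$ be the falling factorial. Then

$$\mathbb E\Big(\sum_{i_1,\dots,i_j\text{ distinct}}\langle b,V_{i_1}\otimes\dots\otimes V_{i_j}\rangle\Big)^2\le j!\,(N)_j\sum_{\mathbf I}b(\mathbf I)^2\prod_l\lambda_{I_l}.\tag{18}$$

Indeed, terms with different index sets are orthogonal, and each index set occurs $j!$ times.

Suppose first that $b$ is supported on tuples $(\mathbf I,\mathbf I')$ consisting of $j_1$ low sets followed by $j_2$ high sets. By (15), (16) and exchangeability, the bracket in (17) equals $\mathbb E[gh]$, where

$$h=\sum_{\mathbf I,\mathbf I'}b(\mathbf I,\mathbf I')\Big[\frac1{(K)_{j_1}}\sum_{\mathbf c\text{ distinct}}\prod_l\chi_{I_l}(u_{c_l})\Big]\Big[\frac1{K^{j_2}}\sum_{\mathbf i\text{ distinct}}\prod_l\frac{\ell_{I'_l}}{q_T}(X_{i_l})\Big].$$

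Apply (18) to the observations, conditionally on the $u_c$. Then apply it to the vectors $(\chi_I(u_c))_I$, which have identity covariance. By (6), $D\le K/2$, so $(K)_{j_1}\ge(K/2)^{j_1}$. We obtain

$$\mathbb Eh^2\le j_1!\,j_2!\sum b^2\prod w\le D^j\sum b^2\prod w .$$

A general array splits into $2^j$ patterns of low and high positions. Cauchy–Schwarz over the patterns proves (17).

*Step 3: changing variables.* For $J\in\mathcal E$, we have $m_J=\partial\log\mathcal Z/\partial\zeta_J=\zeta_J+R_J(\zeta)$, where

$$R_J(\zeta)=\sum_{j\ge2}\frac1{j!}\sum_{\mathbf I\in\mathcal E^j}\operatorname{cum}(\chi_J,\chi_{I_1},\dots,\chi_{I_j})\,\zeta_{I_1}\cdots\zeta_{I_j}.$$

Flipping a coordinate of $u$ shows that the joint cumulant vanishes unless $I_1\triangle\cdots\triangle I_j=J$. By the moment formula, its absolute value is at most the number of cyclically ordered partitions of $j+1$ items. Each such partition arises by cutting a cyclic ordering of the items, so this number is at most $2^{j+1}j!\le4^jj!$.

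For low $I$ we have $\zeta_I=\eta_I-R_I(\zeta)$, and for high $I$ we have $\zeta_I=\eta_I$. Start from $m_J=\eta_J$ if $J$ is low, and from $m_J=\eta_J+R_J(\zeta)$ if $J$ is high. Repeated substitution gives the formal identity

$$m_J=\sum_{j\ge1}\sum_{\mathbf I\in\mathcal E^j}b_J(\mathbf I)\,\eta_{I_1}\cdots\eta_{I_j}.$$

Here $b_J(\mathbf I)$ is a sum over plane rooted trees with leaves labelled $I_1,\dots,I_j$ in order, in which every internal vertex has at least two children. The label of a vertex must be the symmetric difference of the labels of its leaves, so no further summation occurs.

Such a tree has fewer than $2j$ edges. There are therefore at most $16^j$ trees, and each has weight at most $16^j$ in absolute value. Hence

$$|b_J(\mathbf I)|\le256^j\,\mathbf 1\{I_1\triangle\cdots\triangle I_j=J\}.$$

Terms with $j>D$ do not contribute to $\langle m_J\rangle$, since the $\eta_I$ have no constant term. Put $w=\sum_{I\in\mathcal E}w_I\chi_I$, a function on $\{\pm1\}^k$. By (17) and Cauchy–Schwarz in $j$,

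$$\Gamma_J^2\le\sum_{j=1}^D(CD)^j\,\widehat{w^j}(J),$$

where the hat denotes the Fourier coefficient. By Cauchy–Schwarz and Parseval,

$$\sum_J(2\rho)^{|J|}\,\widehat{w^j}(J)\le(1+4\rho^2)^{k/2}\|w^j\|_2\le2\|w\|_{2D}^j .$$

The hypercontractive inequality $\|w\|_h^2\le\sum_I(h-1)^{|I|}w_I^2$ (O'Donnell, 2014) and (6) give

$$\|w\|_{2D}^2\le\frac4{K^2}\sum_{b=1}^{s-1}(2Dk)^{2b}+\frac{16n^2}{K^4}\sum_{b\ge s}(2Dk\rho^2)^{2b}\le\frac{40c_1^2}{D^2}.$$

For small $c_1$, the sum over $j$ is dominated by a convergent geometric series. This proves (14).

*Step 4: the observation being denoised.* For each coordinate $f_l$ of $f$, put $g_{l,I}=\int f_l(x,X_2,\dots,X_n)\tilde\ell_I(x)\,d\mathcal N(x)$. This function has order $D$. Expanding the law of $X_1$ as in Step 1 gives

$$\mathbb E[f_l\,\theta_1(l)]=\sqrt\rho\sum_{|I|\text{ odd}}\mathbb E\big[\chi_{I\triangle\{l\}}(u_1)\,g_{l,I}\big].$$

Bessel's inequality and $q_T\ge1/2$ give

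$$\sum_I\frac{\mathbb Eg_{l,I}^2}{2\rho^{|I|}}\le\mathbb E\int f_l(x,X_2,\dots,X_n)^2\,d\mathcal N(x)\le2\,\mathbb Ef_l^2 .$$

By Cauchy–Schwarz in $(l,I)$,

$$\big(\mathbb E\langle f,\theta_1\rangle\big)^2\le4\,\mathbb E\|f\|^2\sum_{|J|\text{ even}}\Gamma_J^2\sum_{l=1}^k\rho^{1+|J\triangle\{l\}|}.$$

The inner sum is at most $(|J|+k\rho^2)\rho^{|J|}\le(2\rho)^{|J|}$. By (14), the right side is at most $C_1\mathbb E\|f\|^2$. Hence $\mathbb E\|f\|^2-2\mathbb E\langle f,\theta_1\rangle\ge-C_1$, which is the claim. □

### B.7 Proof of Theorem 2

We prove $\mathcal R\gtrsim n^{-3\varepsilon}r_{\rm comp}$ for estimators of order $D=\lfloor n^{\varepsilon/3}\rfloor$, which suffices. Round a maximizer in (3) down to a $d$-th power $K$. By (4), this loses only a constant factor.

If $\Psi(K)\le n^{3\varepsilon}(1+pK/n)$, then $r_{\rm comp}\lesssim n^{3\varepsilon}r_{\rm stat}$, and Proposition 1 applies. Otherwise,

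$$r_{\rm comp}\lesssim\min\{K^{-\alpha},\sigma^2\Psi(K)/p\}.$$

In this case also $K>n^{3\varepsilon}$, because $\Psi(K)\le K\Psi(1)\le K(1+p/n)$.

Choose $s$ with $(\vartheta N_s)^{1/(2s)}\ge\Psi(K)/2$, and put $k=\lfloor n^{-\varepsilon}N_s^{1/s}\rfloor$. Then $1\le k\le p$, since $n^{6\varepsilon}/4\le N_s^{1/s}\le p$. Let $\rho$ be the largest number such that

$$k\rho^2\le n^{-\varepsilon}\vartheta^{1/s},\qquad 2\sigma^2k\rho/p\le c_0K^{-\alpha}.$$

It follows that $\sigma^2k\rho/p\gtrsim n^{-\varepsilon}r_{\rm comp}$.

We check (6) for large $n$. For $s=1$, the first condition follows from $K>n^{3\varepsilon}$. For $s\ge2$, it follows from $(2Dk)^{s-1}\le2Kn^{-2\varepsilon/3}$. The other two follow from

$$Dk\rho^2\le n^{-2\varepsilon/3},\qquad n(2Dk\rho^2)^s\le2K^2n^{-2\varepsilon/3}.$$

Embed $\mathbb R^k$ isometrically in $\mathbb R^p$ by repeating each coordinate $\lfloor p/k\rfloor$ times, normalizing, and padding with zeros. Let $v_c$ be the image of $\sigma\sqrt\rho\,u_c$. Then (9) defines a random element of $\mathcal H$.

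Project the estimator onto the embedded space, and average it over the noise orthogonal to that space. This preserves its order and does not increase its Bayes risk. After division by $\sigma$, we are in the setting of Proposition 3, which applies to every row by symmetry.

If $k\rho\,\mathbb Et^2\ge2C_1$, we obtain $\mathcal R\gtrsim\sigma^2k\rho/p$. Otherwise $\sigma^2k\rho/p\lesssim\min\{1,\sigma^2/p\}\le r_{\rm stat}$, and Proposition 1 gives the same conclusion. □

### B.8 Proof of Theorem 3

Suppose a polynomial-time estimator has risk at most $n^{-3\varepsilon}b_n$ for all large $n$. We may assume $\varepsilon<\min\{1,\tau\}/4$. Let $K$ be the largest $d$-th power not exceeding $\min\{\sqrt n,(np)^{1/(2+2\alpha)}\}$. Then $b_n\asymp K/\sqrt{np}\le K^{-\alpha}$.

*Step 1: one hidden direction.* Let $h\asymp n^{1/2+\varepsilon}/K$ be a power of two. Take a clique instance with $k_1=\lceil2n/(Kh)\rceil$ row groups, each made of $L=\lfloor K/16\rfloor$ blocks of $h$ rows. Take $k_2=\lfloor n^{-\varepsilon}\sqrt p\rfloor$ column groups of size $\lfloor p/k_2\rfloor$. Then $n_1\asymp n$, $n_2\asymp p$ and $k_i=o(\sqrt{n_i})$.

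Gaussian rejection kernels (Brennan et al., 2018) act entrywise in polynomial time. They map a fair bit to $\mathcal N(0,1)$ and the bit $1$ to $\mathcal N(\mu,1)$, where $\mu\asymp(\log n)^{-1/2}$, with total variation error $o(1)$ for the whole matrix.

Apply them, and pad with noise to $p$ columns. Split the result into two independent views of unit variance, changing $\mu$ by a constant factor. Keep the second view for testing. In the first, multiply each block by a normalized Hadamard matrix, and each row by an independent random sign.

Under the alternative, let $S$ be the set of planted columns. One block in each group now has row means $\pm v$, with independent uniform signs, where $v=\mu h^{-1/2}\mathbf 1_S$. All other rows are pure noise, and

$$\|v\|^2\asymp n^{-2\varepsilon}\,pb_n/\log n .$$

*Step 2: completing the generator.* Put $v_1=v$. Simulate independent vectors $v_2,\dots,v_K$ with the law that $v$ has under the alternative. Simulate the $Z_i$, and hence the cells $c_i$ and amplitudes $t_i$ of (9). With probability tending to one, cell $1$ has at most $2n/K\le k_1h$ points, and at least $n/4$ points outside it have amplitude zero.

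Distribute the values $|t_i|$ of cell $1$ into $k_1$ lists of length at most $h$. In every block of the $j$-th row group, keep one row for each entry $|t|$ of the $j$-th list. Replace that row $x$ by $|t|x+\sqrt{1-t^2}\,g$, where $g$ is new standard Gaussian noise.

Under the alternative, the planted blocks now supply rows with exactly the law required for cell $1$, since $t$ is symmetric. The other blocks supply a known number of pure-noise rows, at most $n/8$. Use these in place of as many zero-amplitude observations outside cell $1$, and simulate all remaining observations. Finally, shuffle the rows and apply a uniformly random rotation $O$ of $\mathbb R^p$. None of these operations requires knowing the planted blocks.

Under the alternative, the joint law of observations and signals is within $o(1)$ in total variation of model (1), with $G=\sum_c\psi_cOv_c$. With probability tending to one,

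$$\max_c\|Ov_c\|_\infty^2\lesssim\|v\|^2p^{-1}\log n=o(K^{-\alpha}),$$

and then $G\in\mathcal H$ by (9).

*Step 3: the test.* Conditionally on the last event, the cells are exchangeable. So the expected total loss in cell $1$ is at most $n^{1-3\varepsilon}pb_n/K=o(n\|v\|^2/K)$. The total squared signal in that cell is of order $n\|v\|^2/K$ with probability tending to one.

Hence, with probability tending to one, some $i$ in cell $1$ has $\|\hat\theta_i-\theta_i\|<\|\theta_i\|/2$. For this $i$, the unit vector $z_i=O^\top\hat\theta_i/\|\hat\theta_i\|$ satisfies $|\langle z_i,\mathbf 1_S\rangle|\ge\sqrt{k_2}/2$.

Reject the null if $|\langle z_i,x\rangle|>\log n$ for some $i$ with $\hat\theta_i\ne0$ and some row $x$ of the second view. Under the null, the maximum is $O(\sqrt{\log n})$ with probability tending to one, by independence. Under the alternative, it is at least $\mu\sqrt{k_2}/2-O(\sqrt{\log n})$, which is polynomially large. This contradicts Assumption 2.

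*The range $\tau>1/2$.* Here $n\le p^2$ for large $n$. Put $\Psi_1=\sqrt{\vartheta p}$. If $K^2\ge n$, then $\Psi=\Psi_1$. If $K^2<n$ and $s\ge2$, then $\vartheta N_s\le K^4/n\le\Psi_1^4$. So $\Psi=\max\{1,\Psi_1\}$ for all $K$, and $r_{\rm comp}\asymp r_{\rm stat}+b_n$. Proposition 1 gives the last claim. □

### B.9 Proofs for Section 4

*Proof of Proposition 4.* Apply (8) to the $n!$ spaces indexed by $\pi$, each of dimension $O(Kp)$. For $\Theta^\circ$, evaluate the piecewise Taylor approximation of $G$ at the quantiles optimally matched to the $Z_i$. Since $\beta\ge1$, its expected squared error per entry is $O(K^{-\alpha}+w_n)$. This proves (7).

For $\beta=\sigma=1$, the terms other than the gap are $O(n^{-2/(d+2)}+p^{-1}\log n)$. In the stated range of $\tau$, this is polynomially smaller than $b_n$. Theorem 3 then forces the bound on the gap. □

*Proof of Corollary 1.* By (3) and (4), $r_{\rm comp}\lesssim1/p$ holds exactly when $K=p^\kappa$ satisfies $pK/n+\Psi(K)\lesssim1$. For $r_{\rm stat}$, omit $\Psi$. At this value of $K$,

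$$\log_p\max_sN_s=\max\Big\{1,\ \max_{s\ge2}\min\Big\{s,\frac{\kappa s}{s-1}\Big\}\Big\}=\max\Big\{j,\frac{\kappa(j+1)}j\Big\}.$$

If $n\ge K^2\max_sN_s$, then $\Psi(K)=1$ and $pK\le n$. For any smaller exponent $\nu$, one term in (2) is a positive power of $p$. □

*Proof of Corollary 2.* Split the latent cube into $n$ slabs of equal volume, and map the $i$-th slab to the estimate $\hat\theta_i$ of Theorem 1. Compare $\hat\mu$ with $\mu$ through the empirical measure of the $\theta_i$. Since $G$ is $O(\sqrt p)$-Lipschitz,

$$p^{-1}\mathbb EW_2^2(\hat\mu,\mu)\lesssim\mathcal R(\hat\theta)+n^{-2/d}+n^{-1}\log n .$$

The last two terms are $O(n^{-2/(d+2)})=O(r_{\rm comp})$.

For the converse, compute $\hat\mu$ on each half of the sample, and map each observation of the other half to its nearest atom. The expected squared distance from an independent signal to the set of atoms is at most $\mathbb EW_2^2(\hat\mu,\mu)$. Apply (8) to a single row, using the polynomially many lines spanned by the atoms. This adds $O(\log n)$ to the squared error. □

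## C EXTENDED RELATED WORK

**Nonlinear factor models.** The least-squares argument behind Propositions 1 and 4 follows the sieve analysis of Bodelet et al. (2026). Feng (2023) obtains optimal rates when distances between signals control distances between latent points. Fefferman et al. (2023) treat large noise on manifolds with a lower bound on the reach. Our hard generators meet themselves many times, so they satisfy neither hypothesis. For sufficiently smooth graphons, Luo & Gao (2024) give low-degree evidence that spectral rates cannot be improved.

**Gaussian mixtures.** The term $s=1$ of (2) is the clustering threshold of Even et al. (2024). For $K\le p$, the term $s=2$ was found by Carpentier & Verzelen (2026a). They match it on their own prior and conjecture a matching algorithm for arbitrary means. Proposition 2 provides one for equal groups and $n\ge pK$, with a factor $n^\varepsilon$ in place of their logarithms. Carpentier & Verzelen (2026b,c) study low-degree limits with more groups than dimensions. Proposition 3 is a bound of the same kind, and we claim no priority for the threshold as a statement about random mixtures. We need a version with random amplitudes and denoising loss, and prove it directly.

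**Tensor methods.** Learning spans of tensor powers one order at a time, and testing differences of observations against them, are ideas of Liu & Li (2022). Their sample size is an unspecified polynomial. Lemmas 1 and 3 are what allow us to reach the exponent (2). Lemma 1 is an approximate analogue of the classical Macaulay and Loomis–Whitney bounds. Its entropy inequality is the quantum form of Shearer's inequality (Berta et al., 2023).

**Lower-bound techniques.** Testing against characters of distinct components, and then inverting a triangular system, comes from the work of Wein (2023) on overcomplete tensor decomposition. Sohn & Wein (2025) develop related expansions in the underlying independent variables. Our notion of order is the samplewise degree of Brennan et al. (2021), with no degree restriction within an observation. Gaussian splitting, rejection kernels and orthogonal spreading of a planted signal are tools from Brennan et al. (2018) and Brennan & Bresler (2020).
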